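# Path-following for Keplerian Orbits with a Single Thrust Axis

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks whether one thrust command and one sliding surface can control the entire geometry of a Keplerian orbit. The particle moves in a point-mass field with nonzero angular momentum, and its thrust acts, in either sense, along one axis fixed in the radial-transverse-normal frame. Arbitrarily small thrust leads from any ellipse to any nondegenerate conic exactly when the transverse and normal components of the axis are nonzero. It does so from *every* state exactly when, in addition, the in-plane projection of the axis leans forward from the nadir by at most $\arcsin(1/3)\approx19.47^\circ$. For the other angles we find in closed form the states that can be captured when the thrust is unrestricted. For any elliptic or circular target, we construct one smooth sliding surface on this maximal region. With a state-dependent gain, it rejects bounded disturbances along the axis and gives convergence to the target from almost every state of the region. Finally, for small disturbances of arbitrary direction and size $D$, and small target eccentricity $e_d$, the best worst-case station-keeping error has order $D/(e_d+\sqrt D)$.

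## 1 Introduction

In many orbital operations the shape and orientation of the orbit matter, while the position along it does not. Negri and Prado [10] formulate this path-following problem as the regulation of the angular momentum and eccentricity vectors, and apply their solution to small-body missions in [11]. They show that one sliding surface and one command control the two parameters of the orbital plane, provided that the plane error stays below $90^\circ$. For all five parameters of the orbit they use three surfaces and three commands. It is natural to ask whether one of each would do. Physically, this is a nadir-pointing vehicle with a single line of thrust.

Controllability among ellipses is known when the thrust can point in any direction [2,5], and sufficient conditions exist for constrained controls when all free motions are periodic [3]. Bonnard, Caillau and Trélat [2] also examine thrust along the individual axes of moving frames, each of which leaves some orbital parameter unchanged. Lyapunov feedback on the angular momentum and eccentricity vectors goes back to Chang, Chichka and Marsden [4]. The recent convergence guarantees described by Kolmanovsky, Garone and Touchette [8] use three thrust components, two of which may be one-sided, and hold within the noncircular ellipses. That work also simulates a single-input tether, and single inputs have been studied for formation flying [6]. To our knowledge, neither the capture region of a fixed oblique axis nor a feedback covering it has been obtained.

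In this paper we obtain both, for every axis with nonzero transverse and normal components. The capture region contains all the ellipses and extends into the hyperbolic states, where arguments based on periodicity do not apply. It is the whole state space precisely up to a critical angle (Theorem 1). On this region, one sliding surface stabilizes any closed orbit almost globally, whatever the plane error (Theorem 2).

Two features of [10] are given up. The known dynamics must be Keplerian, since one input cannot cancel an arbitrary force, and only disturbances along the axis are rejected exactly. Theorem 3 gives the sharp order of the error caused by other small disturbances near circular orbits.

Several ingredients are classical: the regular form of sliding mode theory [13], the damping argument of Jurdjevic and Quinn [7], and the scaled velocities and logarithmic spirals of low-thrust and solar sail analysis [1,9,15]. Two analytical examples illustrate the capture region and the critical angle.

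## 2 Problem Statement

Let $\vec h=\vec r\times\vec v$, and let $\hat r=\vec r/r$, $\hat h=\vec h/h$ and $\hat\theta=\hat h\times\hat r$ be the radial-transverse-normal (RTN) frame. In units with $\mu=1$, the particle obeys

$$
\dot{\vec r}=\vec v,\qquad \dot{\vec v}=-\frac{\vec r}{r^3}+(u+d)\,\vec b ,\tag{1}
$$

where $\vec b$ has constant RTN components, $u\in\mathbb R$ is the command, and $d(t)$ is a measurable disturbance with $|d|\le D$. As in [10], trajectories are considered in $X=\{\vec h\neq0\}$, where the frame is defined.

If $\vec b$ has no transverse component, $h$ is constant. If it has no normal component, $\hat h$ is constant. Such axes cannot control the orbit, so we normalize

$$
\vec b=k\,\hat r+\hat\theta+c\,\hat h,\qquad k\in\mathbb R,\quad c\ne0 .
$$

With $v_R$ and $v_T>0$ the radial and transverse velocities, define

$$
p=\sqrt r\,v_R,\quad q=\sqrt r\,v_T,\quad M=p-kq,\quad \ell=\ln r,\quad \tau=\ln h=\tfrac12\ell+\ln q .
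$$

A prime denotes $r^{3/2}\,d/dt$. Equation (1) gives

$$
p'=\tfrac12p^2+q^2-1+kr^2(u+d),\qquad q'=-\tfrac12pq+r^2(u+d),\qquad \tau'=\frac{r^2}{q}(u+d),\tag{2}
$$

together with $\hat r'=q\hat\theta$, $\hat\theta'=-q\hat r+c\tau'\hat h$ and $\hat h'=-c\tau'\hat\theta$.

The thrust thus turns the frame about $\hat r$ by $c$ times the change of $\tau$. Let $J_1,J_3$ generate the rotations about the first and third coordinate axes, and remove this turn by setting $S=[\hat r\ \hat\theta\ \hat h]\exp(-c\tau J_1)\in SO(3)$. Then $z=(\ell,M,S)$ and $q>0$ parametrize $X$, and $z'=F(z,q)$, where

$$
\ell'=M+kq,\qquad M'=Q(M,q),\qquad S'=qS\exp(c\tau J_1)J_3\exp(-c\tau J_1),\tag{3}
$$

$$
\begin{aligned}
Q(M,q)&=(1+k^2)q^2+\tfrac32kMq+\tfrac12M^2-1\\
&=(1+k^2)\left(q-\tfrac34q_*\right)^2+\frac{8-k^2}{16(1+k^2)}M^2-1,\qquad q_*=-\frac{kM}{1+k^2}.
\end{aligned}\tag{4}
$$

The thrust acts only on $q$. We call the curves $z=\text{const}$ *thrust lines*, and write $\partial=q\,\partial/\partial q$ for the derivative along them, so that $\partial\tau=1$. The vector field of the free motion, in the time of the prime, is denoted by $f$.

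### 2.1 Two-body Integrals

The eccentricity vector satisfies

$$
\vec e=(q^2-1)\hat r-pq\,\hat\theta,\qquad 1-e^2=q^2\Delta,\qquad \Delta=2-p^2-q^2 .\tag{5}
$$

An *orbit* is a pair $(\vec h,\vec e)$ with $\vec h\ne0$ and $\vec h\cdot\vec e=0$. The elliptic states, circular ones included, form the set $\mathcal E=\{\Delta>0\}$. It is a circle bundle over the five-dimensional manifold $\mathcal O$ of orbits with $e<1$.

On the half-disc $\{q>0,\ \Delta>0\}$, the variable $M$ ranges over

$$
(M_a,M_b)=\begin{cases}\big(-\sqrt2,\ \sqrt{2(1+k^2)}\big),&k\le0,\\[2pt] \big(-\sqrt{2(1+k^2)},\ \sqrt2\big),&k\ge0.\end{cases}
$$

## 3 Main Results

We begin with the directions in which the thrust can move an ellipse. Identify its plane with $\mathbb C$, with $\vec e$ on the nonnegative real axis, so that $\hat r=\nu:=\cos\theta+i\sin\theta$ and $\hat\theta=i\nu$. A tangent vector to $\mathcal O$ is then an element of $\mathbb R\times\mathbb C\times\mathbb C$, listing the variations of $\tau$ and $\hat h$ and the in-plane variation of $\vec e$.

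**Proposition 3.1.** *The derivative of the orbit under $\partial$ is*

$$
G(\theta)=\big(1,\ -ic\nu,\ (2-ik)\nu+e\,g(\nu)\big),\qquad g(\nu)=\tfrac12(3-ik)+\tfrac12(1-ik)\nu^2 .\tag{6}
$$

*The real span $\mathcal R$ of the vectors $G(\theta)$ is the whole tangent space if $0<e<1$. If $e=0$, then $\mathcal R=\{(t,-icw,(2-ik)w):t\in\mathbb R,\ w\in\mathbb C\}$.*

*Proof.* We have $\partial p=kq$, $\partial q=q$, $\partial\hat\theta=c\hat h$ and $\partial\hat h=-c\hat\theta$. By (5), the in-plane part of $\partial\vec e$ is $2q^2\hat r-(kq^2+pq)\hat\theta$. Substituting $q^2=1+e\cos\theta$ and $pq=e\sin\theta$ gives (6).

The span of a trigonometric polynomial is the sum of the spans of its harmonics. The constant term has first component $1$. The first harmonic spans $\{(0,-icw,(2-ik)w)\}$. The second spans $\{0\}\times\{0\}\times\mathbb C$ if $e>0$, and vanishes otherwise. ∎

Outside $\mathcal E$ there is a global obstruction. Define

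$$
\kappa=\begin{cases}\dfrac12,&k\ge0,\\[6pt] \dfrac{8-k^2}{16(1+k^2)},&k<0,\end{cases}\qquad
M_c=\begin{cases}\kappa^{-1/2},&\kappa>0,\\ +\infty,&\kappa\le0,\end{cases}\qquad
\mathcal C=\{M<M_c\}\subset X.\tag{7}
$$

Thus $\mathcal C=X$ exactly when $k\le-2\sqrt2$. This means that $k\hat r+\hat\theta$ makes an angle of at most $\arcsin(1/3)$ with $-\hat r$.

**Proposition 3.2.** *The set $\mathcal C$ contains $\mathcal E$. No trajectory of (1) starting outside $\mathcal C$ enters it, whatever the thrust.*

*Proof.* We have $\kappa M_b^2=1$ for $k\ge0$ and $\kappa M_b^2=1-k^2/8$ for $k<0$, so $M_b\le M_c$. For $M>0$, Eq. (4) gives $\inf_{q>0}Q=\kappa M^2-1$. Hence $M'\ge\kappa M^2-1$. When $M_c$ is finite, comparison with the constant solution $M_c$ proves the claim. ∎

**Theorem 1.** *Let $d=0$, and impose $|u|\le U$ for an arbitrary $U>0$.*

*(i) Every state of $\mathcal E$ can be steered in finite time onto every orbit, whether elliptic, parabolic or hyperbolic.*

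*(ii) The same holds for every state of $X$ if and only if $k\le-2\sqrt2$.*

*Proof.* *Ellipses and parabolas.* This step is the usual chaining argument [3,5]. Along a noncircular ellipse, the first-order change of the orbit in one revolution is $\int G\,u\,v_T^{-1}dt$. This map is onto by Proposition 3.1. So all nearby orbits can be reached with $|u|\le U$. Integrating backward, the ellipse can also be reached from all nearby orbits. Coasting adjusts the phase, and the noncircular ellipses form a connected set, so they are all mutually reachable.

A short burn, integrated forward or backward, joins a circle to a noncircular ellipse. On a parabola, $\partial\Delta=-2q(kp+q)$ vanishes at one point at most. A short burn of the proper sign therefore joins it to an ellipse, in either direction of time.

*Reaching a hyperbola.* Time reversal replaces $(k,c,u)$ by $(-k,c,-u)$. It suffices to show, for every $k$, that $\mathcal E$ can be reached from a remote point on the incoming leg of any hyperbola. With $m=v_R-kv_T$,

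$$
\dot r=m+kv_T,\qquad \dot m=\frac{(1+k^2)v_T^2+kmv_T}{r}-\frac1{r^2},\qquad \dot v_T=u-\frac{v_Rv_T}{r}.\tag{8}
$$

Let the starting radius $r_0$ tend to infinity. Then $v_T\to0$ and $m\to-v_\infty$, where $v_\infty>0$ is the excess speed. We use three arcs.

1. Apply $u=U$ until $v_T=2v_\infty$. This takes a bounded time and changes $m$ by $O(1/r_0)$.
2. Hold $v_T=2v_\infty$ until $m=0$. Since $k^2v_T^2+kmv_T\ge-m^2/4$, we have $\dot m\ge2v_\infty^2/r$ while $r$ is large. Thus $|d\ln r/dm|$ is bounded, $r$ stays comparable to $r_0$, and $m$ reaches zero. The required thrust is $O(1/r_0)$.
3. Apply $u=-U$ until $v_T=1/r_0$. This takes a bounded time and leaves $m=O(1/r_0)$.

At the end $rv^2=O(1/r_0)<2$, so the state is elliptic. This proves (i).

*Capture.* The condition in (ii) is necessary by Proposition 3.2. Suppose that $k\le-2\sqrt2$ and that the state is hyperbolic. Coast outward to a large radius $r_0$, where $m$ is close to $v_\infty$ and $v_T$ is close to zero. By (8), the thrust $u=U$ achieves $v_T=-3km/(4(1+k^2))$ in a bounded time. This relation is $q=\frac34q_*$, and we now maintain it. Then

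$$
M'=\kappa M^2-1\le-1,\qquad p=\frac{4+k^2}{4(1+k^2)}M>0 .
$$

So $r$ increases, while $M$ decreases from a value $O(\sqrt{r_0})$. By (2), the required thrust is $O((1+M^2)/r^2)=O(1/r_0)$. Since $p$ and $q$ are proportional to $M$, the state enters $\mathcal E$ before $M$ vanishes. Part (i) completes the proof. ∎

*Remark 1.* The capture arc is the logarithmic spiral $v_T+\frac{3k}{4+k^2}v_R=0$. Like the sliding surfaces of [10], it sets a combination of transverse and radial components to zero, here those of the velocity. The number $2\sqrt2$ is implicit in the classical equation for constant-pitch spirals [9]. That equation contains the function $\sin\vartheta\cos\vartheta/(2-\sin^2\vartheta)$ of the flight path angle, whose maximum is $1/(2\sqrt2)$. Proposition 3.2 shows that no other thrust program improves on the spirals.

We now turn to feedback, under the following assumption.

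**Assumption 3.1.** The target $(\vec h_d,\vec e_d)$ has $0\le e_d<1$. The unit of length is chosen so that $h_d=1$.

The sliding surface comes from a function of the orbit that is convex in $\tau$ along every thrust line. Let

$$
V=\frac1{1-e^2}+A\ln\cosh\tau+\frac{V_1(\hat h,\vec e)}{\cosh^2\tau},\tag{9}
$$

$$
V_1=\begin{cases}-\beta\,\hat h\cdot\hat h_d,&e_d=0,\\[4pt]
-\dfrac{e^2}{(1-e_d^2)^2}-\alpha\big(2\,\hat h\cdot\hat h_d+\omega(e)\,\hat e\cdot\hat e_d\big),&e_d>0.\end{cases}
$$

Here $\beta=4(4+k^2)/c^2$ and $\hat e=\vec e/e$. The smooth function $\omega$ equals $0$ on $[0,e_d/3]$ and $1$ on $[2e_d/3,1]$.

**Proposition 3.3.** *For small $\alpha>0$ and then large $A$, the following hold.*

*(a) $V$ has compact sublevel sets in $\mathcal E$, and $\partial^2V>0$ on $\mathcal E$.*

*(b) If $dV$ vanishes on $\mathcal R$ at some orbit, that orbit is a critical point of $V$ on $\mathcal O$.*

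*(c) The critical orbits are $(\pm\vec h_d,\vec e)$ with $\vec e\in\{\vec e_d,-\vec e_d,0\}$. The target is the unique global minimum and has positive definite Hessian. At each other critical orbit, the Hessian restricted to $\mathcal R$ is nondegenerate and has a negative direction.*

*Proof.* (a) The sublevel sets are compact because $V_1$ is bounded. Let $B=1/(1-e^2)$. By (5), $\ln B=-2\ln q-\ln\Delta$, and $\Delta$ is concave in $q$ along a thrust line. Hence $q^2(\ln B)_{qq}\ge2$. Writing $x=\partial\ln B$, we get

$$
\partial^2B=B\big(q^2(\ln B)_{qq}+x+x^2\big)\ge\tfrac74B .
$$

The function $V_1$ is smooth up to $e=1$, and $\partial$ acts polynomially on $p$, $q$ and the frame, which are bounded on $\mathcal E$. Therefore $|\partial^2(V_1/\cosh^2\tau)|\le C/\cosh^2\tau$ for some $C$. Since $\partial^2\ln\cosh\tau=1/\cosh^2\tau$, any $A\ge C$ works.

(b) By Proposition 3.1, only circles need checking. Near $e=0$, $V$ is a smooth function of $\tau$, $\hat h$ and $e^2$. At a circle, $dV$ thus involves only the first two components of a tangent vector, and $\mathcal R$ projects onto these.

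(c) At fixed $\hat h$ and $\vec e$, we have $V_\tau=\tanh\tau\,(A-2V_1/\cosh^2\tau)$. Take $A>2\max|V_1|$. Critical points then have $\tau=0$, where $V_{\tau\tau}>0$ and the mixed second derivatives vanish. It remains to examine $B+V_1$.

If $e_d=0$, its critical points are $e=0$, $\hat h=\pm\hat h_d$, with quadratic part $|\delta\vec e|^2\pm\frac\beta2|\delta\hat h|^2$. On $\mathcal R$ this is $(1\pm2)(4+k^2)|w|^2$, as required.

If $e_d>0$, put $\varrho(e)=B-e^2/(1-e_d^2)^2$. Its derivative vanishes only at $0$ and $e_d$, and $\varrho_{ee}(0)<0<\varrho_{ee}(e_d)$. Choose $\alpha$ so that $\alpha|\omega_e|<|\varrho_e|$ on $[e_d/3,2e_d/3]$. Critical points then have $e=0$ or $e=e_d$.

- At $e=0$, they have $\hat h=\pm\hat h_d$. The quadratic part on $\mathcal R$ is $\big(\frac12\varrho_{ee}(0)(4+k^2)\pm\alpha c^2\big)|w|^2$, which is negative for small $\alpha$.
- At $e=e_d$, they are the critical points of $\operatorname{tr}(\operatorname{diag}(1,0,2)\,O)$, where $O\in SO(3)$ represents the frame $(\hat e,\hat h\times\hat e,\hat h)$ in the target frame. Criticality means that $\operatorname{diag}(1,0,2)\,O$ is symmetric. Then $O$ commutes with $\operatorname{diag}(1,0,4)$, so $O=\operatorname{diag}(o_1,o_2,o_3)$ with $o_j=\pm1$. The Hessian of $V$ in the three rotation angles is $\alpha\operatorname{diag}(2o_3,\ o_1+2o_3,\ o_1)$. It is nondegenerate, and it is positive definite only at the target.

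By (a) the minimum of $V$ is attained, and the target is the only local minimum. ∎

Let $\mathcal D=\{z:M_a<M<M_b\}$. For $z\in\mathcal D$, the thrust line meets $\mathcal E$ in an interval, and $V\to\infty$ at both of its ends. By Proposition 3.3(a), $V$ has a unique critical point $q=\phi_0(z)$ on this interval. It is a nondegenerate minimum, so $\phi_0$ is smooth. Define

$$
W(z)=V(z,\phi_0(z)),\qquad \Lambda(z,q)=dW(z)\,F(z,q),\qquad \gamma(z)=\Lambda_q(z,\phi_0(z)).
$$

The sublevel sets of $W$ are projections of those of $V$, so they are compact. Also, $dW=V_z$ at $q=\phi_0$. The identity $fV=0$ and its derivative in $q$ give

$$
\Lambda(z,\phi_0)=0,\qquad \gamma=-f(V_q)\big|_{q=\phi_0}.\tag{10}
$$

The next proposition allows a descent law for $W$ to be joined smoothly to the capture spiral.

**Proposition 3.4.** *There is $\delta_0>0$, with $6\delta_0<M_b-M_a$, such that:*

*(a) If $M_a<M\le M_a+3\delta_0$, then $\gamma<0$, and $\Lambda(z,q)<0$ for all $q>\phi_0$.*

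*(b) If $k<0$ and $M_b-3\delta_0\le M<M_b$, then $\gamma>0$, $\frac9{10}\phi_0>\frac34q_*$, and $\Lambda(z,q)<0$ for $\frac34q_*\le q<\phi_0$.*

*Proof.* The term $B$ depends only on $(M,q)$. The other terms of (9) have bounded derivatives in $\ell$, $M$ and $S$ on $\mathcal E$. Hence $W_\ell$ and $W_S$ are bounded, and

$$
W_M=\frac{2p}{q^2\Delta^2}\Big|_{q=\phi_0}+O(1).
$$

By (3) and (4), uniformly in $z\in\mathcal D$ and $q>0$,

$$
\Lambda=W_M\,Q(M,q)+O(1+q),\qquad \Lambda_q=2(1+k^2)\left(q-\tfrac34q_*\right)W_M+O(1).\tag{11}
$$

As $M\downarrow M_a$, the chord $p-kq=M$ of the half-disc shrinks to a point with $\Delta=0$ and $p<0$. Thus $\phi_0W_M\to-\infty$, uniformly in $\ell$ and $S$. If $k\le0$, then $q_*\le0$ there. If $k>0$, the limit is a point of tangency and $\phi_0/q_*\to1$. In both cases, $q-\frac34q_*\ge\phi_0/5$ for $q\ge\phi_0$ and $M$ near $M_a$. So $\Lambda_q<0$ for $q\ge\phi_0$, and (a) follows from (10).

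Let $k<0$ and $M\uparrow M_b$. The chord shrinks to the point of tangency, where $p>0$ and $q=q_*>0$. Thus $W_M\to+\infty$ and $\phi_0/q_*\to1$ uniformly. By (11), $\Lambda_q>0$ for $q\ge\frac78q_*$. This gives $\gamma>0$, and $\Lambda<0$ on $[\frac78q_*,\phi_0)$. By (4), $Q(M_b,q_*)=0$, so near $M_b$ the function $Q$ is below a negative constant on $[\frac34q_*,\frac78q_*]$. The first part of (11) gives $\Lambda<0$ there too. ∎

Using a partition of unity, choose a smooth $\lambda>0$ on $\mathcal D$ such that

$$
\lambda|\gamma|\le\phi_0/10,\qquad \lambda|\Lambda_{qq}(z,q)|\le1\quad\text{for }|q-\phi_0|\le\phi_0/10 .
$$

Taylor's formula and (10) give

$$
\Lambda(z,\phi_0-\lambda\gamma)\le-\tfrac12\lambda\gamma^2 .\tag{12}
$$

Take smooth cutoffs $\chi_\pm(M)\in[0,1]$ as follows. Let $\chi_-=1$ for $M\le M_a+\delta_0$ and $\chi_-=0$ for $M\ge M_a+2\delta_0$. If $k<0$, let $\chi_+=0$ for $M\le M_b-2\delta_0$ and $\chi_+=1$ for $M\ge M_b-\delta_0$. If $k\ge0$, in which case $M_c=M_b$, let $\chi_+=0$. The sliding variable is

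$$
s=\ln\frac{q}{\phi(z)},\qquad \phi=\chi_-\sqrt{2+M^2}+(1-\chi_--\chi_+)(\phi_0-\lambda\gamma)+\tfrac34\chi_+q_* .\tag{13}
$$

The function $\phi$ is smooth and positive on $Z=\{z:M<M_c\}$, so $s$ is smooth on $\mathcal C$. Finally, let $N=\ell^2+M^2+(M_c-M)^{-1}$, omitting the last term if $M_c=\infty$.

**Theorem 2.** *Under Assumption 3.1, apply to (1) the control law*

$$
u=-\frac q{r^2}\,fs-K\operatorname{sgn}(s),\qquad K\ge D+\frac q{r^2}\big(1+|dN\,F|\big),\tag{14}
$$

*where $K$ is a smooth function on $\mathcal C$. For each measurable disturbance $|d(t)|\le D$, the Filippov solutions have the following properties.*

*(i) Every solution starting in $\mathcal C$ exists for all $t\ge0$ and reaches $s=0$ in finite time. It then moves on this surface independently of $d$, and converges to one of the at most six orbits in Proposition 3.3(c).*

*(ii) The target is asymptotically stable. It is locally exponentially stable if $e_d>0$.*

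*(iii) The limit is the target for all initial states in $\mathcal C$ outside a set of measure zero, which may depend on $d(\cdot)$.*

*Proof.* *Reaching.* By (2), $s'=(r^2/q)(d-K\operatorname{sgn}s)$. While $s\neq0$, we therefore have $|s|'\le-1-|N'|$. Thus $N+|s|$ does not increase, and the state remains in a compact subset of $\mathcal C$. It reaches $s=0$ in finite time and stays there. From then on it obeys the smooth equation

$$
z'=F(z,\phi(z)).\tag{15}
$$

*Convergence.* Equation (4) implies $Q\ge q^2-M^2/16-1$. Hence $M'\ge1$ where $M\le M_a+\delta_0$. If $k<0$, then $M'=\kappa M^2-1<0$ where $M_b-\delta_0\le M<M_c$. A solution of (15) leaves these outer zones in finite time, with $\ell'$ bounded meanwhile, and never returns.

Outside those zones, $W'=\Lambda(z,\phi)$, and there are three cases.

- Where $\chi_->0$, we have $\phi>\phi_0$, because $\gamma<0$ and $\phi_0<\sqrt2$. So $W'<0$ by Proposition 3.4(a).
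- Where $\chi_+>0$, we have $\frac34q_*\le\phi<\phi_0$. So $W'<0$ by Proposition 3.4(b).
- Elsewhere, (12) applies.

The solution thus stays in a compact set, on which the two time variables are comparable. By LaSalle's principle, its limit set consists of trajectories with $\gamma\equiv0$ and $q\equiv\phi_0$. Along such a trajectory $V_q\equiv0$, and (10) gives

$$
0=(V_q)'=r^2(u+d)\,V_{qq}.
$$

The net thrust vanishes, so the trajectory is a Keplerian ellipse on which $dV(G(\theta))\equiv0$. It is a critical orbit by Proposition 3.3(b). The limit set is connected, which proves (i).

Conversely, (10) shows that $q=\phi_0$ and $\gamma=0$ along every critical orbit. By Proposition 3.4, $\chi_\pm=0$ near it, so it is a periodic solution of (15). The target is the minimum set of $W$ and is isolated among these orbits. It is therefore asymptotically stable for (15). Near the target, reaching takes a time $O(|s(0)|)$ at bounded speed, so the target is also asymptotically stable for the full system.

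*Linearization.* Fix a critical orbit $\Gamma$, and let $H$ be the Hessian of $V$ at this point of $\mathcal O$. Take a solution $\delta z$ of the variational equation of (15) along $\Gamma$. Let $\eta$ and $\eta_0$ be the induced variations of the orbits through $(z,\phi(z))$ and $(z,\phi_0(z))$. Since $\tau'=0$ on $\Gamma$,

$$
\eta'=(\delta\tau')\,G,\qquad \eta-\eta_0=-\frac{\lambda\,\delta\gamma}{q}\,G,\qquad H(\eta_0,G)=0 .\tag{16}
$$

The last identity linearizes $V_q=0$. Moreover, $H(G,G)=\partial^2V>0$.

The kernel of $\delta z\mapsto\eta_0$ is the tangent line of $\Gamma$, so its image is the $H$-orthogonal hyperplane $G^\perp$. We regard the linearized return map $P$ as acting on $G(0)^\perp$. By (16), the class of $\eta_0$ modulo $\mathcal R$ is constant. Hence $P$ preserves $\mathcal T=\mathcal R\cap G(0)^\perp$.

The second-order terms of (12) give

$$
\big(H(\eta_0,\eta_0)\big)'\le-\lambda(\delta\gamma)^2 .
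$$

Suppose that $\eta_0(0)\in\mathcal T$ and that $\delta\gamma=0$ for a whole period. Then $\eta=\eta_0$ and $H(\eta,G)=0$. Linearizing the second identity in (10) gives $H(\eta,(G/q)')=0$, hence $H(\eta,G')=0$. Differentiating $H(\eta,G)=0$ now yields $\delta\tau'=0$. So $\eta$ is a constant vector in $\mathcal R$ that is $H$-orthogonal to $\mathcal R$. By Proposition 3.3(c), $\eta=0$. Consequently, for some $a>0$,

$$
H(Px,Px)\le H(x,x)-a|x|^2\qquad\text{for all }x\in\mathcal T .\tag{17}
$$

If $\Gamma$ is the target and $e_d>0$, then $\mathcal T=G(0)^\perp$ and $H$ is positive definite. So $P$ is a contraction, which completes (ii).

If $\Gamma$ is not the target, $H$ has a negative direction in $\mathcal R=\mathbb RG(0)\oplus\mathcal T$, and hence in $\mathcal T$. Starting from such an $x\in\mathcal T$, Eq. (17) makes $-H(P^nx,P^nx)$ grow geometrically. Thus $P$ has an eigenvalue outside the unit circle.

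*The exceptional set.* We use the center-stable manifold theorem [12, Theorem III.7]. At a fixed point of a smooth local diffeomorphism with such an eigenvalue, all forward orbits staying near the point lie in a $C^1$ submanifold of positive codimension. It follows that the set $\Sigma\subset Z$ of solutions of (15) not converging to the target has measure zero.

Fix $d(\cdot)$ and one side of the sliding surface. Integrating backward from $(z,\phi(z))$ at time $T$ to time $0$ defines a locally Lipschitz map of $(z,T)$ between six-dimensional manifolds. The exceptional initial states lie in the images of the null set $\Sigma\times[0,\infty)$ under these two maps. This proves (iii). ∎

**Corollary 2.1.** *Let $d=0$, with no prescribed thrust bound. A state can be steered onto an ellipse if and only if it lies in $\mathcal C$. In that case it can be steered onto every orbit.*

*Proof.* Combine Proposition 3.2, Theorem 2(i) and Theorem 1(i). ∎

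*Remark 2.* No smooth surface $q=\phi(z)$ over $Z$ can have an empty exceptional set. The basin of an asymptotically stable periodic orbit is homotopy equivalent to a circle [14], whereas $Z$ is homotopy equivalent to $SO(3)$.

It remains to consider disturbances that are not aligned with the axis. Replace $d\,\vec b$ in (1) by an arbitrary acceleration $\vec d$, and measure the error by $E=|\vec h-\vec h_d|+|\vec e-\vec e_d|$.

**Theorem 3.** *There are $e_0,D_0,C>0$, depending only on $k$ and $c$, such that the following hold for $0\le e_d\le e_0$ and $0<D\le D_0$.*

*(i) There is a smooth state-dependent disturbance with $|\vec d|\le D$ under which every trajectory defined for all $t\ge0$, with any locally integrable command, satisfies*

$$
\limsup_{t\to\infty}E\ge\frac1C\,\frac{D}{e_d+\sqrt D}.
$$

*(ii) There are a smooth local feedback and an initial orbit such that, for every measurable disturbance with $|\vec d|\le D$,*

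$$
\sup_{t\ge0}E\le C\,\frac{D}{e_d+\sqrt D}.
$$

*Proof.* Identify the target plane with $\mathbb C$, with $\vec e_d=e_d$. Let $\xi$ and $\psi$ be the projections of $\hat h$ and $\vec e$ on it. Let $L$ be the polar angle of the projection of $\vec r$, and now put $\nu=\cos L+i\sin L$. Then $y=(\tau,\xi,\psi)$ and $L$ are coordinates near the unit circular orbit, and $E$ is comparable to $|y-(0,0,e_d)|$. Define

$$
\zeta=\psi-e_d+\frac{2-ik}{ic}\,\xi .
$$

By (6), $\partial\zeta$ vanishes at $y=0$ and equals $e_d\,g(\nu)$ on the target.

(i) Let $\tilde\zeta$ be the value of $\zeta$ at the point of the current thrust line where $\tau=0$. The command does not appear in $d\tilde\zeta/dt$. We can write $\tilde\zeta=\zeta+\tau\,\Theta(y,L)$, where $\Theta$ is smooth and $\Theta(0,L)=0$. The free motion changes only $L$, so it contributes $O(|\tau||y|)$ to $d\tilde\zeta/dt$. An in-plane disturbance contributes $\nu(2d_T-id_R)+O(D|y|)$.

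Choose $d_R=D\sin L$, $d_T=D\cos L$ and $d_N=0$, cut off away from $y=0$. For small $|y|$,

$$
\frac{d}{dt}\operatorname{Re}\tilde\zeta\ge D(1-C_1|y|)-C_1|\tau||y| .
$$

Suppose that $|y-(0,0,e_d)|\le\rho$ for all large $t$. If $\rho\ge\sqrt D$, then already $\rho\ge D/(e_d+\sqrt D)$. Otherwise $|y|\le e_d+\sqrt D$ is small. Since $\tilde\zeta$ stays bounded, we must have $D/2\le C_1\rho\,(e_d+\sqrt D)$. This proves (i).

(ii) Aim at the ellipse $y=(0,0,\varepsilon)$, with $\varepsilon>0$ to be chosen, and define $\zeta$ with $\varepsilon$ in place of $e_d$. Set

$$
Y=(\tau/\varepsilon,\ \xi/\varepsilon,\ \zeta/\varepsilon^2),\qquad G_0(L)=(1,\ -ic\nu,\ g(\nu)),
$$

both regarded as vectors in $\mathbb R^5$. For $|Y|\le1$ we have $|y-(0,0,\varepsilon)|=O(\varepsilon|Y|)$, so $\varepsilon\,\partial Y=G_0+O(\varepsilon+|Y|)$. Both $v_T$ and $\dot L$ are $1+O(\varepsilon)$. The feedback $u=-\varepsilon\,G_0^{\mathsf T}Y$ therefore gives

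$$
\frac{dY}{dL}=-G_0G_0^{\mathsf T}Y+O\big((\varepsilon+|Y|)|Y|+D/\varepsilon^2\big),\tag{18}
$$

with constants independent of $\varepsilon$ and $D$.

For the linear part of (18), $|Y|$ is nonincreasing. If it is unchanged over a period, then $G_0^{\mathsf T}Y\equiv0$ and $Y$ is constant. The values of $G_0$ span $\mathbb R^5$, as in Proposition 3.1, so $Y=0$. The linear part is thus exponentially stable and has a periodic quadratic Lyapunov function.

Applying that function to (18) gives constants $a_0,C_2>0$ with the following property. If $\varepsilon\le a_0$, $D\le a_0\varepsilon^2$ and initially $Y=0$, then $|Y|\le C_2D/\varepsilon^2\le1$ for all time. Hence $E=O(|\varepsilon-e_d|+D/\varepsilon)$. The choice $\varepsilon=\max\big(e_d,\sqrt{D/a_0}\big)$ proves (ii). ∎

*Remark 3.* For a circular target the optimal order is $\sqrt D$, however large the available thrust. It is attained by deliberately flying an ellipse of eccentricity of order $\sqrt D$, which restores the second harmonic in (6).

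## 4 Illustrative Examples

Both examples are exact calculations, valid for any $c\ne0$. We restore $\mu$.

### 4.1 An Axis at 45 Degrees

For $k=-1$, Eq. (7) gives $\kappa=7/32$, and the capture region is

$$
v_R+v_T<\sqrt{\frac{32\mu}{7r}} .
$$

At periapsis, $v_R=0$ and $v_T^2=\mu(1+e)/r$. A vehicle that begins its maneuver there can be captured, with sufficient thrust, exactly when $e<25/7$.

For $k=1$, the region is $v_R-v_T<\sqrt{2\mu/r}$, which contains every periapsis. For both axes, as for every $k>-2\sqrt2$, each hyperbola has a point of no return, because $M\to\infty$ along its outgoing leg.

### 4.2 The Critical Axis

For $k=-2\sqrt2$, the capture spiral of Theorem 1 is $v_R=\sqrt2\,v_T$. Along it, $M'=-1$, $\ell'=M/3$ and $rv^2/\mu=M^2/6$. Therefore

$$
\ln r+\frac{rv^2}{\mu}=\text{const}.
$$

A vehicle entering the spiral at twice the local escape speed becomes bound after its distance has grown by a factor $\exp(6)\approx403$.

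For $k=-3$, the spiral is $9v_R=13v_T$. Along it, $rv^2/\mu=5M^2/32$, and $r(160+M^2)^{26}$ is conserved. The same maneuver then takes a factor $(11/9)^{26}\approx184$.

## 5 Conclusions

One reversible thrust axis fixed in the RTN frame controls all five parameters of a Keplerian orbit, provided that its transverse and normal components are nonzero. With unrestricted thrust, its capture region is given by the single inequality (7). This region is the whole state space exactly when the in-plane projection of the axis leans forward from the nadir by at most $\arcsin(1/3)$, and arbitrarily small thrust then suffices. One smooth sliding surface stabilizes any closed orbit from almost every state of the region, despite bounded disturbances along the axis. Near circular orbits, small disturbances in other directions cause an optimal worst-case error of order $D/(e_d+\sqrt D)$.

The feedback of Theorem 2 enforces neither a prescribed thrust bound nor a minimum altitude. Adding these constraints, and finding the capture region under a given thrust bound when $k>-2\sqrt2$, are left open.

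## References

[1] R. H. Bacon. Logarithmic spiral: an ideal trajectory for the interplanetary vehicle with engines of low sustained thrust. *American Journal of Physics*, 27:164–165, 1959.

[2] B. Bonnard, J.-B. Caillau, and E. Trélat. Geometric optimal control of elliptic Keplerian orbits. *Discrete and Continuous Dynamical Systems B*, 5(4):929–956, 2005.

[3] J.-B. Caillau, L. Dell'Elce, A. Herasimenka, and J.-B. Pomet. On the controllability of nonlinear systems with a periodic drift. arXiv:2403.04718, 2024.

[4] D. E. Chang, D. F. Chichka, and J. E. Marsden. Lyapunov-based transfer between elliptic Keplerian orbits. *Discrete and Continuous Dynamical Systems B*, 2(1):57–67, 2002.

[5] Z. Chen and Y. Chitour. Controllability of Keplerian motion with low-thrust control systems. arXiv:1505.07273, 2015.

[6] A. Guerman, M. Ovchinnikov, G. Smirnov, and S. Trofimov. Closed relative trajectories for formation flying with single-input control. *Mathematical Problems in Engineering*, 2012:967248, 2012.

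[7] V. Jurdjevic and J. P. Quinn. Controllability and stability. *Journal of Differential Equations*, 28:381–389, 1978.

[8] I. Kolmanovsky, E. Garone, and G. Touchette. Constrained Lyapunov stabilization based on Gauss variational equations: from spacecraft orbital transfers to rendezvous. AIAA Paper 2026-0636; arXiv:2606.12108, 2026.

[9] C. R. McInnes. *Solar Sailing: Technology, Dynamics and Mission Applications*. Springer-Praxis, 1999.

[10] R. B. Negri and A. F. B. A. Prado. Robust path-following for Keplerian orbits. arXiv:2012.01954, 2020.

[11] R. B. Negri and A. F. B. A. Prado. Autonomous and robust orbit-keeping for small-body missions. *Journal of Guidance, Control, and Dynamics*, 45(3):587–598, 2022.

[12] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[13] V. I. Utkin. *Sliding Modes in Control and Optimization*. Springer, 1992.

[14] F. W. Wilson. The structure of the level surfaces of a Lyapunov function. *Journal of Differential Equations*, 3:323–329, 1967.

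[15] S. Wokes, P. Palmer, and M. Roberts. Classification of two-dimensional fixed-sun-angle solar sail trajectories. *Journal of Guidance, Control, and Dynamics*, 31(5), 2008.
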